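# The Adaptive Complexity of Online Learning with an Approximation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

With an exact optimization oracle, online linear optimization can be solved by queries that ignore the oracle's earlier answers. The general reductions known for approximation oracles, including the two of Hazan, Hu, Li and Li, instead feed answers back into queries, along a chain whose length grows with the horizon $T$. We determine how long this chain must be. In dimension $d$, with polynomially many calls and chains of length $r\le\min\{d/\mathrm{polylog}\,T,\ T^{0.99}\}$, the optimal regret is $\Theta\big(T/(\sqrt r\log T)\big)$. The lower bound holds for every approximation ratio $\alpha>1$, with non-negative actions and $0/1$ losses. On the other hand, chains of length $O(d\log^2T)$ suffice for regret $\widetilde O(\sqrt{dT})$. Thus, up to logarithmic factors, the adaptivity needed for $\mathrm{poly}(d)\sqrt T$ regret is $1$ for an exact oracle and $d$ for an approximate one.

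## 1 Introduction

Kalai and Vempala (2005) turned offline linear optimization into online learning by a very simple rule: perturb the sum of the past losses, hand it to the optimizer, and play the answer. No query depends on any answer.

For approximation algorithms this rule fails, as Kakade, Kalai and Ligett (2009) showed by example. Their replacement is iterative, and computes each query from the previous answer. Garber (2017) reduced the number of calls, and Hazan, Hu, Li and Li (2018) brought it down to $O(d\log T)$ per round. The latter run a cutting-plane method in every round, and its outcome determines where the next round starts. Their calls therefore form one chain of length up to $O(dT\log T)$.

It is natural to ask how much of this feedback can be removed. Could a better perturbation, many parallel calls and a careful choice among the answers do the job? If not, must the chain grow polynomially with $T$?

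### 1.1 Our Results

We answer both questions in the negative. The *depth* of a learner is the length of its longest chain of queries in which each depends on the answer to the one before (Definition 3.1). Equivalently, it is the number of parallel batches of oracle calls needed to compute a decision from the past losses. Table 1 states our bounds.

**Table 1.** Depth and regret for actions and losses of norm at most one. For the earlier approximation reductions, which make their calls in sequence, we list the total number of calls.

| Source | Oracle | Depth | Regret |
|---|---|---|---|
| Kalai and Vempala (2005) | exact | $1$ | $\mathrm{poly}(d)\sqrt T$ |
| Kakade et al. (2009) | approximate | $O(T^2)$ | $O(\sqrt T)$ |
| Hazan et al. (2018), mirror descent | improper | $O(dT\log T)$ | $O(\sqrt T)$ |
| Hazan et al. (2018), multiplicative weights | improper | $O(dT\log T)$ | $\widetilde O(\sqrt{dT})$ |
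| **Theorem 4.1** (lower bound) | any $\alpha>1$ | $r\le\min\{T,\,d/\mathrm{polylog}\,T\}$ | $\Omega\big(T/(\sqrt r\log T)\big)$ |
| **Theorem 5.1** | improper | $r\le T$ | $O\big(T/(\sqrt r\log(eT/r))\big)$ |
| **Theorem 6.1** | improper | $O(d\log^2T)$ | $\widetilde O(\sqrt{dT})$ |

The bounds have the following consequences.

- **The trade-off below the dimension is tight.** For fixed $\alpha>1$, Theorems 4.1 and 5.1 agree up to a constant factor when $r\le T^{0.99}$. In comparison, restarting the algorithm of Kakade et al. every $\sqrt r$ rounds gives regret $O(T/r^{1/4})$ at depth $O(r)$.

- **Approximation forces depth nearly $d$.** Fix $\alpha>1$ and $a,c>0$, and let $T$ be a sufficiently large power of $d$. For large $d$, no learner with polynomially many calls and depth at most $d/\log^5d$ has $\alpha$-regret $d^aT^{1-c}$. This rules out every perturbed-leader method, whatever perturbation and post-processing it uses. For depth $d^{0.9}$, the conclusion holds even with $\exp(d^{0.09})$ calls.

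- **Depth nearly $d$ is enough.** Theorem 6.1 matches the regret and the number of calls of the multiplicative weights algorithm of Hazan et al., up to logarithmic factors. It removes the factor $T$ from the depth.

Both upper bounds allow any closed convex cone of losses. The algorithm of Theorem 5.1 needs only Euclidean projections. Theorem 6.1 concerns oracle access alone, and we do not claim that its learner runs in polynomial time.

### 1.2 Our Techniques

The lower bound uses actions indexed by a starting time $s$ and a level $k$. Such an action is uncorrelated with the losses before round $s$ and with the actions of lower level, which makes it an acceptable answer to a query of level $k$ in round $s$. It is bad in every round from $s$ on.

The difficulty is that the oracle is a fixed function. It is told neither the round nor the level of a query, and overestimating either one leaks information. We give every random vector used in an action a hidden twin, with which it is exchangeable. The oracle tests the query against the twins to decide how much it must reveal.

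Our first algorithm arranges gradient descent in a $T\times r$ grid. One learner runs across the levels within each round, and another runs across the rounds within each level. No information flows to a lower level.

Our second learner comes from the minimax theorem. Against a prior, it repeatedly queries the conditional mean of the next loss. We prove that cuts through the points of an *arbitrary* bounded martingale converge in expectation almost as fast as cuts through centroids (Lemma 6.3).

### 1.3 Related Work

Earlier lower bounds for oracle-based online learning concern running time or the number of calls. See Hazan and Koren (2016) and Attias, Hanneke and Ramaswami (2026) for general classes. For exact linear oracles, see Aggarwal (2026), Sinha (2026), and Weibel, Gaillard, Koolen and Taylor (2026). The last of these obtains the high-dimensional rate $\max\{T^{3/4}m^{-1/4},\sqrt T\}$ with $m$ calls per round. We allow far more calls than dimensions, and our bound applies where an exact oracle gives much smaller regret at depth one. We know of no earlier lower bound on depth for approximation oracles.

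Depth is a standard measure in offline optimization (Nemirovski, 1994; Balkanski and Singer, 2018; Woodworth et al., 2018). Hiding one random direction per batch is Nemirovski's idea. Actions that are good on the past and bad on the future form a threshold pattern, whose role in oracle-based learning was studied by Assos et al. (2023).

The logarithmic gain in Theorem 5.1 comes from harmonic weights and the discrete Hilbert transform. Fishelson and Mohri (2026) used these for calibration; see also arXiv:2612.46695. At depth one, our algorithm essentially responds to their forecaster. The grid layout resembles online boosting (Brukhim et al., 2020), and we handle delays by interleaving, as Weinberger and Ordentlich (2002) do.

Section 6 uses the minimax and information-theoretic method of Russo and Van Roy (2016) and Bubeck et al. (2015). Its potential is related to the entropic barrier (Bubeck and Eldan, 2015), and it shares with Hazan et al. the use of cuts through the mean of a log-concave distribution.

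## 2 Preliminaries

Norms are Euclidean, $B(x,R)$ is a closed ball, and $\Pi_C$ is the projection onto a closed convex set $C$. We write $[n]=\{1,\dots,n\}$, $x^\pm=\max\{\pm x,0\}$, and $\mathbf 1$ for the all-ones vector. Logarithms are natural unless marked otherwise.

We use Hoeffding's inequality in this form: independent centered variables with $|X_i|\le c_i$ satisfy $\Pr[\sum_iX_i>x]\le\exp(-x^2/(2\sum_ic_i^2))$ for $x>0$.

**Lemma 2.1** (Zinkevich, 2003). *Let $C$ be closed and convex, let $z,z_1\in C$, and let $z_{i+1}=\Pi_C(z_i-\eta u_i)$. Then*
$$\sum_iu_i^\top(z_i-z)\le\frac{\|z_1-z\|^2}{2\eta}+\frac\eta2\sum_i\|u_i\|^2 .$$

**Lemma 2.2.** *Let $\phi$ be continuous and concave on a ball in $\mathbb R^d$, and let $\nu$ have density proportional to $e^\phi$ on that ball.*

*(a) Every closed half-space containing the mean of $\nu$ has mass at least $1/e$.*

*(b) $\mathbb E_\nu[\max\phi-\phi]\le d$.*

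Part (a) is Grünbaum's inequality for log-concave distributions (Lovász and Vempala, 2007). Part (b) is also standard, and Appendix A gives its short proof.

**Harmonic weights.** For an integer $D\ge1$ and $0\le j<D$, let
$$\kappa_j=\frac1Z\Big(\frac1{j+1/2}-\frac1D\Big),$$
where $Z$ is chosen so that these positive weights sum to one. Given $f_1,\dots,f_T$, set $f_t=0$ for $t\notin[T]$, and define the forward and backward averages
$$\bar f_t=\sum_{j<D}\kappa_jf_{t+j},\qquad \hat f_t=\sum_{j<D}\kappa_jf_{t-1-j}.$$

**Lemma 2.3.** *We have $Z\ge\frac12+\log D$ and $\sum_{t\in\mathbb Z}\|\bar f_t-\hat f_t\|^2\le(\pi/Z)^2\sum_t\|f_t\|^2$.*

This is a form of Hilbert's inequality, proved in Appendix B.

## 3 Online Improper Linear Optimization with Bounded Depth

We use the full information model of Hazan et al. (2018). There are compact sets $\mathcal K,\mathcal K^*\subseteq B(0,R)$ and a closed convex cone $W\subseteq\mathbb R^d$. The oracle is a fixed map $\mathcal O:W\to\mathcal K$ satisfying
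$$w^\top\mathcal O(w)\le\min_{x^*\in\mathcal K^*}w^\top x^*\qquad(w\in W).$$
An oblivious adversary picks $f_1,\dots,f_T\in W\cap B(0,L)$, where $T\ge2$. In round $t$ the learner plays $x_t\in\mathcal K$ and then sees $f_t$. Its regret is
$$\mathrm{Reg}=\sum_tf_t^\top x_t-\min_{x^*\in\mathcal K^*}\sum_tf_t^\top x^* .$$
When $\mathcal K\subseteq W=\mathbb R_+^d$ and $\mathcal K^*=\alpha\mathcal K$, we speak of an *$\alpha$-approximation oracle* and of *$\alpha$-regret*.

The learner knows $W,L,R,T$, and knows $\mathcal K$ only through the oracle. Accordingly, it plays points that the oracle has returned. The remark ending Section 4 shows that the lower bound does not depend on this convention.

**Definition 3.1** (Depth and width). A learner has *depth $r$ and width $Q$* if, in each round $t$, it submits $r$ batches of at most $Q$ queries, and batch $k$ is a function only of

- its random seed and the losses $f_1,\dots,f_{t-1}$;
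- the answers to batches $1,\dots,k-1$ of rounds $1,\dots,t$.

It then chooses $x_t$ among all answers received so far, using everything it has seen. Queries in batch $k$ are said to have *level $k$*.

Batches may be empty. Thus a learner making $N$ calls in total has depth at most $N$, since its $i$-th call can be given level $i$. The definition places no limit on time or memory.

## 4 A Lower Bound for Learners of Small Depth

In this section $H=\lceil\log_2T\rceil+1$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\alpha>1$, $1\le r\le T$, $Q\ge1$ and $d\ge CrH^3\log(QT)$. For every learner of depth $r$ and width $Q$, there are a finite set $\mathcal K\subset\mathbb R^d_+$, an $\alpha$-approximation oracle on $\mathbb R_+^d$, and a sequence of non-negative losses for which the expected $\alpha$-regret is at least*
$$\Big(1-\frac1\alpha\Big)\frac{LRT}{32H\sqrt r}.$$

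We construct a random instance, show which answers the learner can obtain, and then show that all of them are bad.

### 4.1 Construction of the Oracle

Let $p=\lfloor d/H\rfloor$ and $n=\lfloor p/(24\sqrt r)\rfloor$. For large $C$,
$$p\ge\tfrac C2\,rH^2\log(QT),\qquad n\ge\frac p{48\sqrt r}.\tag{1}$$
Padding with zeros lets us assume $d=Hp$. By rescaling, it suffices to treat $L=\sqrt d$ and $R=(2\alpha-1)\sqrt d$.

Let $N=2^{H-1}$, so that $T\le N<2T$. There are fewer than $4T$ dyadic intervals in $[N]$, and they have $H$ different lengths. Assign a separate block of $p$ coordinates to each length. For $s\in[T]$, let $P(s)$ be the partition of $\{s,\dots,N\}$ into dyadic intervals of distinct lengths.

**Losses.** For each dyadic interval $I$, draw $2r+1$ vectors
$$b_{I,1},\dots,b_{I,r},\qquad c_{I,0},c_{I,1},\dots,c_{I,r}.$$
They vanish outside the block for the length of $I$. Inside the block, all their entries are independent uniform signs, and different intervals are independent. Let $a_I$ be the coordinatewise majority of these vectors on the block, and zero elsewhere. The vector $c_{I,0}$ serves only to prevent ties. Put
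$$f_t=\frac12\Big(\mathbf 1+\sum_{I\ni t}a_I\Big)\in\{0,1\}^d .$$

**Actions.** For $s\in[T]$ and $k\in[r]$, let
$$u_{s,k}=\sum_{I\in P(s)}b_{I,k}\in\{-1,0,1\}^d.$$
For $S\subseteq[d]$ of size $n$, obtain $u^S_{s,k}$ by setting the coordinates in $S$ to $-1$. The set $\mathcal K$ consists of $\mathbf 1$ and all the points
$$v(s,k,S)=\alpha\mathbf 1+(\alpha-1)u^S_{s,k}\in[1,2\alpha-1]^d .$$

> **Algorithm 1: The oracle, on input $w\in\mathbb R^d_+$**
>
> 1. Let $S$ index the $n$ largest coordinates of $w$, with ties broken by index. Let $\sigma=\sum_{i\in S}w_i$, and let $w'$ be $w$ with the coordinates in $S$ set to zero.
> 2. For $k=1,\dots,r$:
>    - Call $I$ *flagged* if $w'^\top c_{I,k}>\sigma/(2H)$.
>    - Let $s\in[T]$ be least such that $P(s)$ contains no flagged interval.
>    - If $s$ exists and $w'^\top u_{s,k}\le\sigma$, return $v(s,k,S)$.
> 3. Return $\mathbf 1$.

**Lemma 4.2.** *For every outcome of the signs, Algorithm 1 is an $\alpha$-approximation oracle.*

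*Proof.* Every action is at least $\mathbf 1$ coordinatewise, so $\min_{x\in\mathcal K}w^\top x=w^\top\mathbf 1$. An answer from Step 2 costs $\alpha w^\top\mathbf 1+(\alpha-1)(w'^\top u_{s,k}-\sigma)\le\alpha w^\top\mathbf 1$. An answer from Step 3 is optimal. ∎

### 4.2 The Answers Available to the Learner

Let $q=\exp\big(-n^2/(32H^2p)\big)$.

**Lemma 4.3.** *With probability at least $1-8QT^4q$, for every $t$, all answers received in round $t$ have the form $v(s,k,S)$ with $s\le t$.*

*Proof.* We define an *ideal run*. In it, a query of level $k$ in round $t$ is answered by Algorithm 1 with two changes:

- intervals with $\min I\ge t$ are never flagged;
- if iteration $k$ is reached, it returns $v(s,k,S)$ without testing $w'^\top u_{s,k}\le\sigma$.

No interval of $P(t)$ is flagged, so every iteration selects some $s\le t$. If the learner is undefined on some history of ideal answers, let it submit empty batches there. It suffices to show that the real and ideal runs coincide with the stated probability.

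Let $\mathcal G_{t,k}$ be generated by the learner's seed and by
$$\{a_I:\min I<t\},\qquad\{b_{I,j}:j<k,\ \text{all }I\},\qquad\{c_{I,j}:1\le j<k,\ \min I<t\}.$$
These $\sigma$-fields increase in both indices, and $\mathcal G_{t,1}$ determines $f_1,\dots,f_{t-1}$. The ideal answer to a level-$k$ query in round $t$ is determined by the query and $\mathcal G_{t,k+1}$. By induction on $k$ and Definition 3.1, every level-$k$ query in round $t$ of the ideal run is $\mathcal G_{t,k}$-measurable.

Fix such a query $w$. We claim that its real and ideal answers agree provided that
$$w'^\top c_{I,j}\le\frac\sigma{2H}\quad\text{for all }j\in[k]\text{ and all }I\text{ with }\min I\ge t,\tag{2}$$
$$w'^\top(b_{I,k}-c_{I,k})\le\frac\sigma{2H}\quad\text{for all }I.\tag{3}$$
By (2), the real and ideal flags agree in the first $k$ iterations. Suppose iteration $k$ is reached and selects $s$. Each $I\in P(s)$ is unflagged, so (3) gives $w'^\top b_{I,k}\le\sigma/H$. Since $|P(s)|\le H$, we get $w'^\top u_{s,k}\le\sigma$. The omitted test therefore succeeds, which proves the claim.

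Now condition on $\mathcal G_{t,k}$. For each interval $I$ and coordinate $i$, this reveals a function of the $2r+1$ signs belonging to $(I,i)$. These tuples of signs therefore remain independent.

If $\min I\ge t$, only entries of the vectors $b_{I,j}$ are revealed, so the entries of $c_{I,j}$ remain uniform. For every $I$, the revealed function is unchanged by exchanging $b_{I,k}(i)$ with $c_{I,k}(i)$. The difference of these two signs thus has conditional mean zero.

Each left side in (2) and (3) is therefore a sum of $p$ independent centered terms. Each term has magnitude at most $2\sigma/n$, because $\|w'\|_\infty\le\sigma/n$. If $\sigma=0$, the inequalities hold trivially. Otherwise, each fails with probability at most
$$\exp\Big(-\frac{(\sigma/2H)^2}{2p(2\sigma/n)^2}\Big)=q .$$
There are at most $QrT$ queries and at most $4T(r+1)$ inequalities per query. Since $r\le T$, all of them hold with probability at least $1-8QT^4q$. In that event the two runs agree, call by call. ∎

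### 4.3 The Regret

**Lemma 4.4.** *With probability at least $1-T^3q$, for all $s\le t\le T$, all $k$ and all $S$,*
$$f_t^\top\big(v(s,k,S)-\alpha\mathbf 1\big)\ge\frac{(\alpha-1)p}{8\sqrt r}.$$

*Proof.* Fix $s\le t$ and $k$. Exactly one interval $I\in P(s)$ contains $t$. For every other $I'\in P(s)$, the vector $b_{I',k}$ is independent of $f_t$ and contributes zero to $\mathbb E[f_t^\top u_{s,k}]$.

The correlation between a sign and the majority of $2r+1$ signs including it equals the probability that the other $2r$ tie. This probability is $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$. Hence
$$\mathbb E[f_t^\top u_{s,k}]=\tfrac12\,\mathbb E[a_I^\top b_{I,k}]\ge\frac p{4\sqrt r}.$$
The $Hp$ terms of $f_t^\top u_{s,k}$ are independent and lie in $[-1,1]$. By Hoeffding's inequality for variables with range of length $2$, the sum falls more than $n$ below its mean with probability at most $e^{-n^2/(2Hp)}\le q$.

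Take a union bound over the at most $T^3$ triples $(s,t,k)$. Outside the failure event, for every $S$,
$$f_t^\top u^S_{s,k}\ge f_t^\top u_{s,k}-2n\ge\frac p{4\sqrt r}-3n\ge\frac p{8\sqrt r}.\qquad∎$$

*Proof of Theorem 4.1.* By (1), $q\le\exp\big(-p/(10^5rH^2)\big)$. For large $C$, the total failure probability in Lemmas 4.3 and 4.4 is therefore at most $\delta:=1/(32H\sqrt r)$.

The action $\mathbf 1$ is optimal, so the $\alpha$-regret equals $\sum_tf_t^\top(x_t-\alpha\mathbf 1)$. Every term is at least $-(\alpha-1)Hp$. When the events of both lemmas hold, every term is at least $(\alpha-1)p/(8\sqrt r)$. The expected $\alpha$-regret is thus at least
$$(\alpha-1)T\Big(\frac{(1-\delta)p}{8\sqrt r}-\delta Hp\Big)\ge\frac{(\alpha-1)Tp}{16\sqrt r}.$$
Some fixed outcome of the signs attains this bound. Since $LR\le2\alpha Hp$, the theorem follows. ∎

**Remark.** The bound also applies, up to a constant, to learners that may play any feasible point. Append a coordinate in which all losses vanish and each action has an independent uniform value in $[1,\alpha]$. Let the oracle ignore this coordinate of its input. It remains an $\alpha$-approximation oracle, and the learner has probability zero of naming an action that it has not been given.

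## 5 A Matching Algorithm via a Grid of Gradient Steps

Algorithm 2 has no dependence on the dimension. We write $W_L=W\cap B(0,L)$, and note that $\bar f_t,\hat f_t\in W_L$.

> **Algorithm 2: Grid descent with depth $r$**
>
> **Parameters:** $D=\lceil\sqrt{T/r}\,\rceil$, $\ \lambda=\dfrac{\pi L}{2RZ\sqrt r}$, $\ \eta=\dfrac R{2L}\sqrt{\dfrac DT}$.
>
> For $t=1,\dots,T$:
> 1. Set $w_{t,1}=\hat f_t$.
> 2. For $k=1,\dots,r$:
>    - If $t\le D$, set $y_{t,k}=0$. Otherwise set $y_{t,k}=\Pi_{B(0,R)}\big(y_{t-D,k}-\eta(\bar f_{t-D}-w_{t-D,k})\big)$.
>    - Query $v_{t,k}=\mathcal O(w_{t,k})$.
>    - Set $w_{t,k+1}=\Pi_{W_L}\big(w_{t,k}+\lambda(v_{t,k}-y_{t,k})\big)$.
> 3. Draw $j\sim\kappa$ and, independently, a uniform $k\in[r]$. Play $v_{\max\{t-j,1\},k}$ and observe $f_t$.

**Theorem 5.1.** *For $1\le r\le T$, Algorithm 2 has depth $r$ and width one, and*
$$\mathbb E[\mathrm{Reg}]\le\frac{36\,LRT}{\sqrt r\,\log(eT/r)}.$$

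*Proof.* Both $\hat f_t$ and $\bar f_{t-D}$ use only losses before round $t$. The point $y_{t,k}$ depends on these losses and on earlier *queries* of level $k$, but not on their answers. By induction on $k$, the query $w_{t,k}$ depends only on past losses and on answers of level below $k$. This proves the claim about depth.

Fix $x^*\in\mathcal K^*$. The event $j\ge t$ can occur only in the first $D$ rounds, and it contributes at most $2LRD$ to the regret. Grouping the other contributions by the round in which the played point was obtained gives
$$\mathbb E\sum_tf_t^\top(x_t-x^*)\le2LRD+\frac1r\sum_{t=1}^T\sum_{k=1}^r\bar f_t^\top(v_{t,k}-x^*).\tag{4}$$
We split each summand as
$$\bar f_t^\top(v_{t,k}-x^*)=w_{t,k}^\top(v_{t,k}-x^*)+(\bar f_t-w_{t,k})^\top(v_{t,k}-y_{t,k})+(\bar f_t-w_{t,k})^\top(y_{t,k}-x^*).$$
The first term is non-positive by the oracle's guarantee.

For the second term, fix $t$ and apply Lemma 2.1 to the sequence $(w_{t,k})_k$ with comparator $\bar f_t$:
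$$\sum_k(\bar f_t-w_{t,k})^\top(v_{t,k}-y_{t,k})\le\frac{\|\bar f_t-\hat f_t\|^2}{2\lambda}+2\lambda rR^2 .$$
By Lemma 2.3, these terms contribute to (4) at most
$$\frac{\pi^2L^2T}{2\lambda rZ^2}+2\lambda R^2T=\frac{2\pi LRT}{Z\sqrt r}.$$

For the third term, fix $k$ and apply Lemma 2.1 to $(y_{t,k})_t$ on each residue class modulo $D$:
$$\sum_t(\bar f_t-w_{t,k})^\top(y_{t,k}-x^*)\le\frac{DR^2}{2\eta}+2\eta L^2T=2LR\sqrt{DT}.$$

Since $D\le T$, we obtain
$$\mathbb E[\mathrm{Reg}]\le\frac{2\pi LRT}{Z\sqrt r}+4LR\sqrt{DT}.$$
Put $u=T/r\ge1$. Then $Z\ge\frac12\log(eu)$, $\sqrt{DT}\le\sqrt2\,u^{-1/4}T/\sqrt r$, and $\log(eu)\le4u^{1/4}$. The theorem follows because $4\pi+16\sqrt2<36$. ∎

## 6 Square-Root Regret with Depth Nearly Linear in the Dimension

We now show that the condition on $d$ in Theorem 4.1 is needed, up to logarithmic factors.

**Theorem 6.1.** *For every $W\subseteq\mathbb R^d$ as in Section 3 and every $T\ge2$, there is a learner of width one and depth $O(d\log^2T)$ such that, on every instance,*
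$$\mathbb E[\mathrm{Reg}]=O\big(LR\sqrt{dT}\,\log^{5/2}T\big).$$

### 6.1 Cutting Planes through a Martingale

Let $m$ be the minimum of finitely many functions $w\mapsto g^\top w$ with $\|g\|\le1$. It is concave and $1$-Lipschitz. For $\|\mu\|\le1$ and $0<\beta\le1$, define
$$U_\beta(\mu,m)=\min_{\theta\in\mathbb R^d}\ \beta\log\mathbb E_w\exp\Big(\frac{m(w)}\beta+\theta^\top(w-\mu)\Big),$$
where $w$ is uniform in $B(0,2)$. The minimum is attained because $\mu$ is interior to that ball.

**Lemma 6.2.** *Let $\theta$ attain this minimum.*

*(a) $m(\mu)-\beta d\log(2e/\beta)\le U_\beta(\mu,m)\le m(\mu)$.*

*(b) Let $\|\mu'\|,\|g\|\le1$ and $m'(w)=\min\{m(w),g^\top w\}$. Then*
$$U_\beta(\mu',m')\le U_\beta(\mu,m)-\beta\theta^\top(\mu'-\mu)-\frac\beta8\,\mathbb I\big[m(\mu)-g^\top\mu\ge7\beta d\big].$$

*Proof.* (a) Let $g_0$ be a vector attaining the minimum that defines $m(\mu)$. Substituting $-g_0/\beta$ for $\theta$ makes the exponent at most $m(\mu)/\beta$, which gives the upper bound.

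For the lower bound, restrict $w$ to $B(\mu,\beta)$. This ball has probability $(\beta/2)^d$, and $m\ge m(\mu)-\beta$ on it. By Jensen's inequality, the average of $e^{\theta^\top(w-\mu)}$ over it is at least one.

(b) Put $\phi(w)=m(w)/\beta+\theta^\top(w-\mu)$, and let $\nu$ have density proportional to $e^\phi$ on $B(0,2)$. The first-order condition for $\theta$ says that $\nu$ has mean $\mu$. Using the same $\theta$ for $(\mu',m')$ gives
$$U_\beta(\mu',m')\le U_\beta(\mu,m)-\beta\theta^\top(\mu'-\mu)+\beta\log\mathbb E_\nu e^{(m'-m)/\beta}.$$
The last term is never positive. Suppose now that $m(\mu)-g^\top\mu\ge7\beta d$. We have the identity
$$m(w)-g^\top w=\big(m(\mu)-g^\top\mu\big)+\beta\big(\phi(w)-\phi(\mu)\big)-(\beta\theta+g)^\top(w-\mu).$$
By Lemma 2.2(b) and Markov's inequality, $\phi(w)-\phi(\mu)\ge-6d$ outside a set of $\nu$-mass at most $1/6$. By Lemma 2.2(a), $(\beta\theta+g)^\top(w-\mu)\le0$ on a set of mass at least $1/e$. So $m-m'\ge\beta$ on a set of mass at least $1/e-1/6>1/5$, and
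$$\log\mathbb E_\nu e^{(m'-m)/\beta}\le-\tfrac15(1-e^{-1})\le-\tfrac18 .\qquad∎$$

A single value of $\beta$ does not give geometric convergence, because the martingale can escape to a much larger value with small probability. The next proof adapts $\beta$ to the current value, and controls such escapes with a square-root potential.

**Lemma 6.3.** *For an integer $J\ge1$, let*
$$\Lambda=\log(1024\,e\,d\,4^J),\qquad M=\lceil512\,d\,(512+\Lambda)\rceil,\qquad r=1+JM .$$
*On a finite probability space with filtration $(\mathcal G_k)$, let $\mu_0,\dots,\mu_r$ be a martingale in $B(0,1)\subset\mathbb R^d$. Let $g_k\in B(0,1)$ be $\mathcal G_k$-measurable for $k\in[r]$. Then*
$$\mathbb E\min_{k\in[r]}\mu_r^\top g_k\le2^{-J}+\frac1d\sum_{k=1}^r\mathbb E\big(\mu_{k-1}^\top g_k\big)^+ .$$

*Proof.* For $k\ge1$, let
$$m_k(w)=\min_{i\le k}g_i^\top w,\qquad e_k=(\mu_{k-1}^\top g_k)^+,\qquad X_k=m_k(\mu_k)-\frac1d\sum_{i\le k}e_i .$$
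Since $m_k$ is concave and $m_{k+1}\le m_k$, the process $X_k$ is a supermartingale. Also $X_k\le1$. We must show that $\mathbb EX_r\le2^{-J}$.

Define $\psi_j(s)=s$ for $s\le4^{-j}$ and $\psi_j(s)=2^{-j}\sqrt s$ for $s\ge4^{-j}$. We prove by induction on $j\le J$ that
$$\mathbb E[X_r\mid\mathcal G_k]\le\psi_j(X_k)\qquad\text{whenever }1\le k\le r-jM.\tag{5}$$
The case $j=J$, $k=1$ gives the lemma. The case $j=0$ is the supermartingale property.

For the inductive step, condition throughout on an atom of $\mathcal G_k$, and let $s=X_k$. If $s\le4^{-j}$, the supermartingale property again suffices. Otherwise put $\beta=s/(512d)$. Let $\tau$ be the first $i\in\{k,\dots,k+M\}$ with $X_i<s/64$, or $k+M$ if there is none. Let $\rho=\Pr[X_\tau\ge s/64]$.

Consider the process
$$Y_i=U_\beta(\mu_i,m_i)-\frac1d\sum_{l\le i}e_l .$$
Lemma 6.2(a) gives $X_i-\beta d\Lambda\le Y_i\le X_i$.

For $k\le i<\tau$ we have $m_i(\mu_i)\ge X_i\ge8\beta d$. So on every outcome, either $e_{i+1}/d\ge\beta$ or $m_i(\mu_i)-g_{i+1}^\top\mu_i\ge7\beta d$. In both cases Lemma 6.2(b) gives
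$$Y_{i+1}\le Y_i-\beta\theta_i^\top(\mu_{i+1}-\mu_i)-\beta/8,$$
where $\theta_i$ is $\mathcal G_i$-measurable. The middle term has conditional mean zero. Since $\mathbb E[\tau-k]\ge M\rho$, optional stopping yields
$$\mathbb EX_\tau\le s+\beta d\Lambda-\frac{\beta M\rho}8=\beta\Big(d(512+\Lambda)-\frac{M\rho}8\Big).$$
If $\rho\ge1/64$, then $\mathbb EX_r\le\mathbb EX_\tau\le0$, and (5) holds.

Suppose instead that $\rho<1/64$. Write $\gamma=2^{-(j-1)}$ and $z=\mathbb EX_\tau^-$. Then $\mathbb EX_\tau^+\le s+z$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt{X_\tau^+}\le\frac{\sqrt s}8+\sqrt{\rho(s+z)}\le\frac{\sqrt s}4+\frac{\sqrt z}8 .$$
We have $\tau\le r-(j-1)M$, so the induction hypothesis applies at time $\tau$. Using $\psi_{j-1}(x)\le\gamma\sqrt{x^+}-x^-$, we get
$$\mathbb EX_r\le\mathbb E\psi_{j-1}(X_\tau)\le\frac{\gamma\sqrt s}4+\frac{\gamma\sqrt z}8-z\le\frac{\gamma\sqrt s}4+\frac{\gamma^2}{256}.$$
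Since $\sqrt s>\gamma/2$, the right side is at most $\gamma\sqrt s/2=\psi_j(s)$. ∎

### 6.2 Querying Conditional Means

*Proof of Theorem 6.1.* Normalize $L=R=1$. Regret never exceeds $2T$, so we may assume $d\le T$. Let $\epsilon=1/T$, and take $r$ from Lemma 6.3 with $J=\lceil\log_2T\rceil$. Then $r=O(d\log^2T)$.

**A finite game.** Fix finite $\epsilon$-nets $\mathcal W\subseteq W\cap B(0,1)$ and $\mathcal V\subseteq B(0,1)$ of these two sets, with $|\mathcal V|\le(3T)^d$.

The adversary chooses $x\in\mathcal V$, losses $f_1,\dots,f_T\in\mathcal W$, and a map $o:\mathcal W\to\mathcal V$ such that
$$w^\top(o(w)-x)\le2\epsilon\qquad\text{for all }w\in\mathcal W.$$
The learner chooses a deterministic strategy of depth $r$. In round $t$, this strategy makes one query $w_{t,k}\in\mathcal W$ at each level, receives $v_{t,k}=o(w_{t,k})$, and then selects an index $k_t\in[r]$. It pays $\sum_tf_t^\top(v_{t,k_t}-x)$.

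A mixed strategy for this game gives a learner for the original problem. The learner draws a pure strategy from its seed, shows it rounded losses and answers, and plays the unrounded answer with index $k_t$. Rounding the losses, the oracle and the best $x^*\in\mathcal K^*$ gives a legal choice for the adversary. The true regret exceeds the payoff by at most $4\epsilon T=4$.

Both players have finitely many pure strategies. By the minimax theorem, it suffices to find a good strategy against each distribution on the adversary's choices. Fix such a distribution.

**The strategy.** For $0\le k\le r$, let $\mathcal F_{t,k}$ be generated by $f_1,\dots,f_{t-1}$ and the answers $v_{s,j}$ with $s\le t$ and $j\le k$. Put
$$\zeta_{t,k}=\mathbb E[f_t\mid\mathcal F_{t,k}]\in W\cap B(0,1).$$
Recursively, let $w_{t,k}$ be a point of $\mathcal W$ nearest to $\zeta_{t,k-1}$, and let $k_t$ minimize $\zeta_{t,r}^\top v_{t,k}$ over $k$. Break ties in a fixed way, and make fixed choices on histories of probability zero. This strategy has depth $r$.

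**The cost of not knowing $x$.** Let $\mathcal G_{t,k}$ be generated by $\mathcal F_{t,k}$ and $x$. Put
$$\mu_{t,k}=\mathbb E[f_t\mid\mathcal G_{t,k}],\qquad\Delta_{t,k}=\|\mu_{t,k}-\zeta_{t,k}\| .$$
The means of two distributions on the unit ball differ by at most twice their total variation distance. Pinsker's inequality therefore gives $\mathbb E\Delta_{t,k}^2\le2I(x;f_t\mid\mathcal F_{t,k})$, where $I$ denotes mutual information.

For fixed $k$, the field $\mathcal F_{t+1,k}$ contains $\mathcal F_{t,k}$ and determines $f_t$. By the chain rule, these mutual informations sum over $t$ to at most the entropy of $x$, which is at most $d\log(3T)$. Hence, for every $k$,
$$\sum_t\mathbb E\Delta_{t,k}\le\Gamma:=\sqrt{2dT\log(3T)}.\tag{6}$$

**The payoff.** Fix $t$. The sequence $(\mu_{t,k})_k$ is a martingale for $(\mathcal G_{t,k})_k$. The vectors $g_k=(v_{t,k}-x)/2$ are adapted to this filtration and have norm at most one. Moreover,
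$$\mu_{t,k-1}^\top g_k\le w_{t,k}^\top g_k+\epsilon+\Delta_{t,k-1}\le2\epsilon+\Delta_{t,k-1}.$$
The index $k_t$ also minimizes $\zeta_{t,r}^\top g_k$, and $g_{k_t}$ is $\mathcal G_{t,r}$-measurable. So Lemma 6.3 gives
$$
\begin{aligned}
\mathbb Ef_t^\top(v_{t,k_t}-x)=2\,\mathbb E\mu_{t,r}^\top g_{k_t}
&\le2\,\mathbb E\min_k\mu_{t,r}^\top g_k+4\,\mathbb E\Delta_{t,r}\\
&\le2\epsilon+\frac2d\sum_{k=1}^r\big(2\epsilon+\mathbb E\Delta_{t,k-1}\big)+4\,\mathbb E\Delta_{t,r}.
\end{aligned}
$$
Summing over $t$ and using (6), the expected payoff is at most
$$2+\frac{2r}d(2+\Gamma)+4\Gamma=O\big(\sqrt{dT}\log^{5/2}T\big).\qquad∎$$

## 7 Conclusion and Open Problems

Up to logarithmic factors, a reduction that achieves $\mathrm{poly}(d)\sqrt T$ regret with polynomially many calls to an approximation oracle needs a chain of dependent calls as long as one cutting-plane run of Hazan et al. That depth also suffices for the whole game. Below it, the optimal regret at depth $r\le T^{0.99}$ is $\Theta\big(T/(\sqrt r\log T)\big)$.

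Three questions remain. Can the learner of Theorem 6.1 be made to run in polynomial time? Can its regret be reduced to $\widetilde O(\sqrt T)$ at the same depth? Finally, what are the exact logarithmic factors near the threshold $r\approx d$, and in the range $r=T^{1-o(1)}$?

## Appendix

### A Proof of Lemma 2.2(b)

Translate so that $\phi$ attains its maximum at $0$, and subtract a constant so that $\phi(0)=0$. Extend $\phi$ by $-\infty$ outside the ball. For $\lambda>0$, let $F(\lambda)=\int e^{\lambda\phi(w)}\,dw$. A change of variables gives
$$\lambda^dF(\lambda)=\int e^{\lambda\phi(u/\lambda)}\,du .$$
By concavity, $\lambda\phi(u/\lambda)$ is non-decreasing in $\lambda$. The logarithmic derivative of the left side at $\lambda=1$ is therefore non-negative. This derivative equals $d+\mathbb E_\nu\phi$. ∎

### B Proof of Lemma 2.3

Comparison with an integral gives
$$Z=1+\sum_{j=1}^{D-1}\frac1{j+1/2}\ge1+\log\frac{D+1/2}{3/2}\ge\frac12+\log D .$$
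The map $f\mapsto\bar f-\hat f$ is a convolution on $\mathbb Z$. At frequency $\omega$, its Fourier multiplier has modulus
$$\Big|\sum_{j<D}\kappa_j\big(e^{ij\omega}-e^{-i(j+1)\omega}\big)\Big|=\frac4Z\,\Big|\sum_{j<D}\Big(1-\frac{2j+1}{2D}\Big)\frac{\sin\big((2j+1)\omega/2\big)}{2j+1}\Big| .$$
The last sum is a Fejér mean of the square wave $\frac\pi4\,\mathrm{sign}(\sin x)$, evaluated at $x=\omega/2$. The Fejér kernel is a probability density, so the sum has modulus at most $\pi/4$. The multiplier is thus bounded by $\pi/Z$. Parseval's identity, applied to each coordinate, completes the proof. ∎
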